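\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linktocpage=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem*{dfnbis}{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QrWm}{\textnormal{\textsc{QrWm}}}
\newcommand{\CmD}{\textnormal{\textsc{CmD}}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\DeclareMathOperator*{\argmin}{argmin}

\title{An Exchange Argument for the Resilience of \\ Quadratically Regularized Wasserstein Medians}
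\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Bonnet-Weill, Tacchi-B\'enard and Zaupa that quadratically regularized $W_1$-medians are H\"older resilient. We average two optimal plans and exchange the destinations of neighboring points. The argument needs no dual potential and no quantitative stability theorem. It also raises the exponent in the $W_2$-metric from $1/5$ to $1/2$, and gives Lipschitz resilience in the $W_1$-metric, with explicit constants. We finally show that these exponents are optimal in every dimension $d \geq 2$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{section:intro}

When several sources each report a probability distribution, a rule for merging the reports should limit the damage that a few dishonest sources can do. The Wasserstein barycenter of Agueh and Carlier~\cite{AC11} offers no such protection, as one input can drag it to infinity. Wasserstein medians~\cite{CCE24} stay bounded under attacks by a minority, but the bound depends on the honest data. Allouah, Guerraoui, Hoang and Villemaud~\cite{AGHV24} proposed a stronger requirement, called \emph{resilience}: the effect of a coalition should be controlled by its total weight alone. Bonnet-Weill, Tacchi-B\'enard and Zaupa~\cite{BTZ26} recently brought this idea to Wasserstein spaces through the following aggregator.

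\begin{dfnbis}[Quadratically regularized $W_1$-median]
Fix an anchor $\nu_0 \in \cP_2(\R^d)$ and a number $L>0$. For weights $\blambda$ in the probability simplex $\Delta^n$ and inputs $\bnu \in \cP_2(\R^d)^n$, set
\begin{equation}
\label{eq:QrWm}
\QrWm_L^{\blambda}(\bnu \,|\, \nu_0) := \argmin_{\mu \in \cP_2(\R^d)} \cJ_{\bnu}(\mu), \qquad \cJ_{\bnu}(\mu) := \frac{1}{L} W_2^2(\nu_0,\mu) + \sum_{i=1}^n \lambda_i W_1(\nu_i,\mu).
\end{equation}
\end{dfnbis}

Their main resilience theorem \cite[Theorem 4.8]{BTZ26} concerns anchors whose density is bounded above and away from zero on a convex compact support. It states that corrupting inputs of total weight $\eps$ moves the aggregate by $O(\eps^{1/5})$ in the $W_2$-metric. The proof localizes the minimizer through a multi-marginal reformulation, and then invokes the uniform convexity of $W_2^2(\nu_0,\cdot)$ along mixtures, with a remainder of order $W_2^6$. The difficulty lies in this last estimate, which is quoted from~\cite{DM23,CDM24}. It rests on Kantorovich duality, the Brascamp--Lieb inequality, an approximation argument and an interpolation inequality for gradients of convex functions.

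Sharper tools have appeared during the past year. M\'erigot~\cite{Mer26} bounded the fourth power of the $L^2$-distance between a plan and the optimal map by the excess cost of the plan, using a covering estimate for the near-singular set of a convex function from~\cite{CDM25}. We refer to~\cite{CPP26} for independent related work and to~\cite{For26,Rua26} for extensions. The shortest proof of such a bound that we know is due to Wang and Wang~\cite[Lemmas 6 and 7]{WW26}. They regularize the Brenier potential by its Moreau--Yosida envelope, control the error in the duality gap by a Hamilton--Jacobi equation and an integration by parts, and use the coercivity of the regularized gap. They also give a variant based on the heat semigroup. Inserted in the criterion of \cite[Theorem 3.11]{BTZ26}, these fourth-power bounds would give the exponent $1/3$. Each of these routes passes through the regularity of a dual potential.

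We work with transport plans instead, and start from two classical ideas. Averaging two optimal plans is the usual way to prove that $W_2^2(\nu_0,\cdot)$ is strictly convex \cite[Section 7.2]{San15}. Exchanging destinations is the usual way to prove that optimal plans are monotone~\cite{GM96}. Our observation is that one exchange in the averaged plan, between the points $x$ and $x+v$ for a fixed vector $v$, already gives the sharp quantitative estimate.

\paragraph{Contribution.} The results of this paper are the following.
\begin{enumerate}
\item[$\diamond$] We prove \cite[Theorem 4.8]{BTZ26} under its original hypotheses, with the exponent $1/p$ in every $W_p$-metric (Theorem~\ref{thm:Main}). The whole proof is in Section~\ref{section:Main}. Beyond basic properties of Wasserstein distances, it uses only the existence of optimal maps.
\item[$\diamond$] We show that the exponent $1/p$ cannot be improved when $d \geq 2$ (Section~\ref{subsection:Sharp}).
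\item[$\diamond$] We show that a change of variables removes both the convexity of the support and the lower bound on the density (Section~\ref{subsection:General}).
\end{enumerate}

\section{Preliminaries}
\label{section:Preli}

In this section, we fix notation and list the standard facts that will be used.

\subsection{Optimal transport}

We write $\|\cdot\|$ for the Euclidean norm, $(e_1,\ldots,e_d)$ for the canonical basis of $\R^d$, $B(0,r)$ for the closed ball, and $t_+ := \max\{t,0\}$. For $p \in [1,+\infty)$, let $\cP_p(\R^d)$ be the set of probability measures with finite $p$-th moment. On this set, $W_p^p(\mu,\nu)$ is the least value of $\int \|x-y\|^p \dd\gamma(x,y)$ among \emph{plans} $\gamma$, that is, probability measures with marginals $\mu$ and $\nu$. The function $W_p$ is a distance, and is lower semicontinuous for narrow convergence \cite[Section 7.1]{AGS08}. For $T,S \in L^p(\R^d,\R^d;\nu_0)$, the plan $(T,S)_{\sharp}\nu_0$ shows that
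\begin{equation}
\label{eq:Maps}
W_p(T_{\sharp}\nu_0,S_{\sharp}\nu_0) \leq \|S-T\|_{L^p(\nu_0)}.
\end{equation}
Averaging two plans shows that
\begin{equation}
\label{eq:ConvexW1}
W_1\big(\nu,\tfrac{1}{2}(\mu+\mu')\big) \leq \tfrac{1}{2} W_1(\nu,\mu) + \tfrac{1}{2} W_1(\nu,\mu').
\end{equation}
We need only the following part of Brenier's theorem~\cite{Bre91}, see also \cite[Theorem 1.22]{San15}.

\begin{thm}[Existence of optimal maps]
\label{thm:Brenier}
Let $\nu_0,\mu \in \cP_2(\R^d)$, with $\nu_0$ absolutely continuous. Then there is a Borel map $T$ such that $T_{\sharp}\nu_0 = \mu$ and $W_2(\nu_0,\mu) = \|T-\Id\|_{L^2(\nu_0)}$.
\end{thm}

\subsection{Regular anchors and resilience}

As in~\cite{BTZ26}, we write $\nu_0 \in \cP_c^{\infty}(\R^d)$ when $\nu_0$ has a convex compact support $\Omega$ and
\begin{equation}
\label{eq:Anchor}
m \, \one_{\Omega} \, \Leb \leq \nu_0 \leq M \, \one_{\Omega} \, \Leb
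\end{equation}
for some $0 < m \leq M < +\infty$. We denote the diameter of $\Omega$ by $\ell$.

\begin{dfn}[H\"older resilience]
The \emph{cumulative mismatch} of two families of inputs is
\begin{equation*}
\CmD_{\blambda}(\bnu,\bsigma) := \sum_{i \,:\, \nu_i \neq \sigma_i} \lambda_i \in [0,1].
\end{equation*}
A single-valued aggregator is \emph{H\"older resilient} with exponent $\alpha$ in the $W_p$-metric if the $W_p$-distance between its values at any $\bnu$ and $\bsigma$ is at most a constant times $\CmD_{\blambda}(\bnu,\bsigma)^{\alpha}$. The case $\alpha=1$ is called \emph{Lipschitz resilience}.
\end{dfn}

For fixed weights, $\CmD_{\blambda}$ takes finitely many values. The exponent is therefore meaningful only if the constant is independent of $n$ and $\blambda$. The proof in~\cite{BTZ26} has this uniformity, and we require it throughout.

\section{H\"older resilience of regularized \texorpdfstring{$W_1$}{W1}-medians}
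\label{section:Main}

In this section, we state and prove the resilience theorem.

\begin{thm}[Resilience of quadratically regularized $W_1$-medians]
\label{thm:Main}
Let $\nu_0 \in \cP_c^{\infty}(\R^d)$, $L>0$ and $\blambda \in \Delta^n$. Then problem \eqref{eq:QrWm} has a unique solution, which is supported in $\Omega + B(0,L/2)$. For all $\bnu,\bsigma \in \cP_2(\R^d)^n$ and $p \in [1,+\infty)$, one has
\begin{equation}
\label{eq:Main}
W_p \Big( \QrWm_L^{\blambda}(\bnu \,|\, \nu_0) , \QrWm_L^{\blambda}(\bsigma \,|\, \nu_0) \Big) \leq L \, \Big( C \cdot \CmD_{\blambda}(\bnu,\bsigma) \Big)^{1/p},
\end{equation}
where $C := 8d^2 (M^2/m) \, \ell^{d-1}(\ell+L)$. In particular, the aggregator is H\"older resilient in the $W_2$-metric with exponent $1/2$, and hence with exponent $1/5$.
\end{thm}

The proof consists in bounding from below and from above the \emph{midpoint defect}
\begin{equation*}
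\cD(\mu,\mu') := W_2^2(\nu_0,\mu) + W_2^2(\nu_0,\mu') - 2 W_2^2\big(\nu_0,\tfrac{1}{2}(\mu+\mu')\big)
\end{equation*}
of two aggregates. We begin with the lower bound, which holds for any two compactly supported measures.

\begin{prop}[Lower bound on the midpoint defect]
\label{prop:Defect}
Let $\nu_0 \in \cP_c^{\infty}(\R^d)$, and let $K \subset \R^d$ be a compact set of diameter at most $R$. If $T,S : \Omega \to K$ are optimal maps from $\nu_0$ to $\mu$ and $\mu'$ respectively, then
\begin{equation*}
\|S-T\|_{L^1(\nu_0)}^2 \leq 8d^2 (M^2/m) \, \ell^{d-1} R \cdot \cD(\mu,\mu').
\end{equation*}
\end{prop}

\begin{proof}
Fix $e \in \{\pm e_1,\ldots,\pm e_d\}$ and $h>0$, and put $v := he$.

\medskip
\noindent\emph{Step 1: exchanging destinations.} Let $A$ be the set of points $x \in \Omega \cap (\Omega-v)$ at which $\langle e , S(x)-T(x+v) \rangle > 0$. For these points, we exchange the destinations $S(x)$ and $T(x+v)$ by setting
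\begin{equation*}
\gamma := (\Id,S)_{\sharp}\nu_0 + (\Id,T)_{\sharp}\nu_0 + m \int_A \Big( \delta_{(x,T(x+v))} + \delta_{(x+v,S(x))} - \delta_{(x,S(x))} - \delta_{(x+v,T(x+v))} \Big) \dd x.
\end{equation*}
The two subtracted measures are $(\Id,S)_{\sharp}(m \one_A \Leb)$ and $(\Id,T)_{\sharp}(m \one_{A+v} \Leb)$. By \eqref{eq:Anchor}, they are dominated by the first and second terms respectively, so $\gamma \geq 0$. Both marginals of the integrand vanish, so $\gamma/2$ is a plan from $\nu_0$ to $\frac{1}{2}(\mu+\mu')$. Expanding the squares, we find
\begin{equation*}
2W_2^2\big(\nu_0,\tfrac{1}{2}(\mu+\mu')\big) \leq \int \|x-y\|^2 \dd\gamma = W_2^2(\nu_0,\mu) + W_2^2(\nu_0,\mu') - 2m \int_A \langle v , S(x)-T(x+v) \rangle \dd x,
\end{equation*}
that is,
\begin{equation}
\label{eq:Exchange}
\int_{\Omega \cap (\Omega-v)} \langle e , S(x)-T(x+v) \rangle_+ \dd x \leq \frac{\cD(\mu,\mu')}{2mh}.
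\end{equation}

\medskip
\noindent\emph{Step 2: removing the shift.} Let $b := \max_{y \in K} \langle e,y \rangle$. Define $f := b - \langle e,T \rangle$ and $g := b - \langle e,S \rangle$ on $\Omega$, and extend both by zero. These functions take values in $[0,R]$, and \eqref{eq:Exchange} reads
\begin{equation*}
\int_{\Omega} \big( f(x+v)-g(x) \big)_+ \dd x \leq \frac{\cD(\mu,\mu')}{2mh}.
\end{equation*}
Since $\cD(\mu,\mu)=0$, the case $S=T$ of this inequality shows that $f(x+v) \leq f(x)$ for almost every $x \in \Omega$. At such points,
\begin{equation*}
\langle e , S(x)-T(x) \rangle_+ = \big( f(x)-g(x) \big)_+ \leq \big( f(x+v)-g(x) \big)_+ + f(x) - f(x+v).
\end{equation*}
When we integrate over $\Omega$, the last two terms cancel except on a boundary layer:
\begin{equation}
\label{eq:Layer}
\int_{\Omega} \langle e , S-T \rangle_+ \dd x \leq \frac{\cD(\mu,\mu')}{2mh} + \int_{\Omega \setminus (\Omega+v)} f \dd x \leq \frac{\cD(\mu,\mu')}{2mh} + R \, \ell^{d-1} h.
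\end{equation}
Indeed, the sections of $\Omega$ parallel to $e$ are intervals, so those of $\Omega \setminus (\Omega+v)$ have length at most $h$, and the projection of $\Omega$ onto $e^{\perp}$ lies in a cube of side $\ell$. Summing over the $2d$ choices of $e$ and using \eqref{eq:Anchor}, we get
\begin{equation*}
\|S-T\|_{L^1(\nu_0)} \leq 2dM \bigg( \frac{\cD(\mu,\mu')}{2mh} + R \, \ell^{d-1} h \bigg).
\end{equation*}
The claim follows by taking the infimum over $h>0$ and squaring.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
A minimizing sequence for \eqref{eq:QrWm} has bounded second moments and is thus tight, so minimizers exist by lower semicontinuity. Let $\mu$ and $\mu'$ be any minimizers of $\cJ_{\bnu}$ and $\cJ_{\bsigma}$, let $T$ and $S$ be optimal maps from $\nu_0$ to these measures, and put $\eps := \CmD_{\blambda}(\bnu,\bsigma)$.

We first bound the displacement $u := T-\Id$. Let $E := \{\|u\| > L/2\}$ and $t \in (0,1)$. By \eqref{eq:Maps} and the triangle inequality for $W_1$,
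\begin{equation*}
0 \leq \cJ_{\bnu}\big( (T - t \one_E u)_{\sharp}\nu_0 \big) - \cJ_{\bnu}(\mu) \leq t \int_E \Big( \|u\| - \frac{2-t}{L} \|u\|^2 \Big) \dd\nu_0.
\end{equation*}
Divide by $t$ and let $t \to 0^+$. The limiting integrand is negative on $E$, so $\nu_0(E)=0$. The same argument applies to $S$. After a change on a null set, both maps therefore send $\Omega$ into $K := \Omega + B(0,L/2)$, which has diameter $\ell+L$, and they satisfy $\|S-T\| \leq L$ on $\Omega$.

Next, we compare each minimizer with the midpoint $\eta := \frac{1}{2}(\mu+\mu')$. The inequality $\cJ_{\bnu}(\mu) \leq \cJ_{\bnu}(\eta)$ and \eqref{eq:ConvexW1} give
\begin{equation*}
W_2^2(\nu_0,\mu) - W_2^2(\nu_0,\eta) \leq \frac{L}{2} \sum_{i=1}^n \lambda_i \Big( W_1(\nu_i,\mu') - W_1(\nu_i,\mu) \Big),
\end{equation*}
and symmetrically
\begin{equation*}
W_2^2(\nu_0,\mu') - W_2^2(\nu_0,\eta) \leq \frac{L}{2} \sum_{i=1}^n \lambda_i \Big( W_1(\sigma_i,\mu) - W_1(\sigma_i,\mu') \Big).
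\end{equation*}
Add the two lines. The terms with $\nu_i = \sigma_i$ cancel, and each remaining parenthesis is at most $W_1(\mu,\mu')$. Thus
\begin{equation}
\label{eq:Upper}
\cD(\mu,\mu') \leq L \eps \, W_1(\mu,\mu') \leq L \eps \, \|S-T\|_{L^1(\nu_0)}.
\end{equation}
Together with Proposition~\ref{prop:Defect}, this gives $\|S-T\|_{L^1(\nu_0)} \leq CL\eps$, whence
\begin{equation*}
W_p^p(\mu,\mu') \leq \|S-T\|_{L^p(\nu_0)}^p \leq L^{p-1} \|S-T\|_{L^1(\nu_0)} \leq C L^p \eps.
\end{equation*}
The case $\bsigma = \bnu$ proves uniqueness, and the general case is \eqref{eq:Main}.
\end{proof}

\begin{rem}[Comparison with the original proof]
The radius $L/2$ was obtained in \cite[Corollary 4.7]{BTZ26} from the multi-marginal formulation, which we have replaced by one competitor. The cancellation of the unchanged inputs in \eqref{eq:Upper} is the same as in the proof of \cite[Theorem 3.11]{BTZ26}. The new part is the proof of Proposition~\ref{prop:Defect}, which takes the place of the results quoted from~\cite{DM23,CDM24}. The companion result for linearized medians \cite[Corollary 4.14]{BTZ26} already follows from strong convexity in a Hilbert space, and we do not revisit it.
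\end{rem}

\begin{rem}[On the gain in the exponent]
Proposition~\ref{prop:Defect} bounds $\|S-T\|_{L^2(\nu_0)}^4$ by a multiple of $\cD(\mu,\mu')$. This consequence is not new: it also follows by applying M\'erigot's estimate, as stated in \cite[Section 1.2]{Rua26}, to the averaged plan. We reach $1/2$ rather than $1/3$ because the exchange controls the $L^1$-norm directly, and this is the norm that appears in \eqref{eq:Upper}.
\end{rem}

\section{Optimal exponents and general anchors}
\label{section:Complements}

In this section, we prove two complements to Theorem~\ref{thm:Main}. Neither is used in its proof.

\subsection{Optimality of the exponents}
\label{subsection:Sharp}

In the example below, the aggregate consists of four separated clusters, and an input of weight $\eps$ transfers a mass of order $\eps$ between them.

\begin{prop}[Sharpness of the exponent $1/p$]
\label{prop:Sharp}
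Let $d \geq 2$, let $\nu_0$ be uniform on $B(0,1)$, and take $L=16$. There is $c_d>0$ with the following property. For every $\eps \in (0,1/10]$, there are $\blambda \in \Delta^3$ and $\bnu,\bsigma \in \cP_2(\R^d)^3$ with $\CmD_{\blambda}(\bnu,\bsigma)=\eps$, whose aggregates $\mu,\mu'$ satisfy $W_p(\mu,\mu') \geq (c_d \, \eps)^{1/p}$ for all $p \in [1,+\infty)$.
\end{prop}

\begin{proof}
Put $a_1 := 100 e_1$, $a_2 := 100 e_2$ and $a_3 := a_1+a_2$, and take
\begin{equation*}
\nu_i := \tfrac{1}{2}(\delta_{a_i} + \delta_{-a_i}), \qquad \blambda := \big( \tfrac{1-\eps}{2} , \tfrac{1-\eps}{2} , \eps \big).
\end{equation*}
Let $\bsigma$ be the image of $\bnu$ under the reflection $y_1 \mapsto -y_1$. This reflection preserves $\nu_0$, $\nu_1$ and $\nu_2$ but not $\nu_3$. Hence $\CmD_{\blambda}(\bnu,\bsigma)=\eps$, and $\mu'$ is the reflection of $\mu$.

We first identify $\mu$. Define
\begin{equation*}
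f_i(y) := \min_{\pm} \|y \pm a_i\| = \big( \|y\|^2 + \|a_i\|^2 - 2|\langle a_i,y \rangle| \big)^{1/2}, \qquad H_x(y) := \frac{\|y-x\|^2}{16} + \sum_{i=1}^3 \lambda_i f_i(y).
\end{equation*}
For every $\eta \in \cP_2(\R^d)$ one has $W_1(\nu_i,\eta) \geq \int f_i \dd\eta$. Equality holds if $\eta$ is invariant under $y \mapsto -y$: send each point to the nearer atom, splitting ties equally. Since $H_{-x}(-y) = H_x(y)$, we can choose a minimizer $T(x)$ of $H_x$ so that $T$ is Borel and odd on $\{x_1 \neq 0\}$. For instance, take the lexicographically smallest minimizer when $x_1>0$ and extend by oddness. Then
\begin{equation*}
\cJ_{\bnu}(T_{\sharp}\nu_0) \leq \int \min H_x \dd\nu_0(x) \leq \cJ_{\bnu}(\eta)
\end{equation*}
for every $\eta \in \cP_2(\R^d)$, so $\mu = T_{\sharp}\nu_0$.

Now let $\|x\| \leq 1$, and let $y$ minimize $H_x$. Since the $f_i$ are $1$-Lipschitz, the inequality $H_x(y) \leq H_x(x)$ gives $\|y\| \leq 17$. If $0 \leq y_1 < 1$, the right derivative of $H_x$ at $y$ in the direction $e_1$ is at most
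\begin{equation*}
\frac{y_1-x_1}{8} + \frac{1-\eps}{2} \bigg( \frac{y_1-100}{f_1(y)} + \frac{y_1}{f_2(y)} \bigg) + \eps \leq \frac{1}{4} + \frac{9}{20} \bigg( -\frac{99}{117} + \frac{1}{83} \bigg) + \frac{1}{10} < 0,
\end{equation*}
which is impossible. By the symmetries of $H$, it follows that $|y_1| \geq 1$ and $|y_2| \geq 1$.

Suppose in addition that $y \in N := \{y_1 y_2 < 0\}$. For $k \in \{1,2\}$, let $\tilde{y}$ be obtained from $y$ by changing the sign of $y_k$. This leaves $f_1$ and $f_2$ unchanged, while
\begin{equation*}
f_3(y)^2 - f_3(\tilde{y})^2 = 400 \min\{|y_1|,|y_2|\} \geq 400 \geq f_3(y) + f_3(\tilde{y}).
\end{equation*}
Hence $f_3(y) - f_3(\tilde{y}) \geq 1$, and $0 \leq H_x(\tilde{y}) - H_x(y) \leq x_k y_k/4 - \eps$. So $x_k$ has the sign of $y_k$, and $|x_k| \geq 4\eps/17$. Therefore
\begin{equation*}
\mu(N) \leq \nu_0 \big( \{ x_1 x_2 < 0, \; |x_1| \geq 4\eps/17 \} \big) \leq \tfrac{1}{2} - c_d \, \eps
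\end{equation*}
for some $c_d>0$, whereas $\mu'(N) = 1-\mu(N) \geq \frac{1}{2}$. Every plan from $\mu$ to $\mu'$ thus carries a mass of at least $c_d \, \eps$ from the complement of $N$ into $N$. Both measures are concentrated on $\{|y_1| \geq 1, \, |y_2| \geq 1\}$, so this mass travels a distance of at least $2$.
\end{proof}

\subsection{Anchors with a bounded density}
\label{subsection:General}

The estimates of~\cite{Mer26,WW26} require neither a convex support nor a lower bound on the density. The exchange argument reaches the same generality if, on each line, we shift points by a fixed amount of mass instead of a fixed distance.

\begin{prop}[Resilience for bounded, compactly supported densities]
Suppose only that $\nu_0$ has a density $\varrho \leq M$ and a compact support $\Omega$ of diameter $\ell$. Then the conclusions of Theorem~\ref{thm:Main} hold with $C := 8d^2 M \ell^{d-1}(\ell+L)$.
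\end{prop}

\begin{proof}
The discarded hypotheses were used only in Proposition~\ref{prop:Defect}, so it suffices to prove that proposition with $M$ in place of $M^2/m$. Fix $e$ and $v=he$ as in its proof. For $z \in e^{\perp}$, let $F_z(r) := \int_{-\infty}^r \varrho(z+se) \dd s$, and define
\begin{equation*}
U := \big\{ z+te \;\big|\; z \in e^{\perp}, \; 0 < t < F_z(+\infty) \big\}, \qquad \Phi(z+te) := z + \min\{ r \,|\, F_z(r) \geq t \} \, e.
\end{equation*}
The map $\Phi$ is Borel on $U$ and is a quantile function on each line, so $\Phi_{\sharp}(\one_U \Leb) = \nu_0$ by Fubini's theorem. Since $F_z$ is $M$-Lipschitz, for $x \in U \cap (U-v)$ we have $\Phi(x+v)-\Phi(x) = r(x) e$ with $r(x) \geq h/M$.

Repeat Step 1 with the source points $\Phi(x)$ and $\Phi(x+v)$ in place of $x$ and $x+v$, and with $1$ in place of $m$. This gives
\begin{equation*}
\int_{U \cap (U-v)} \big\langle e , S(\Phi(x)) - T(\Phi(x+v)) \big\rangle_+ \dd x \leq \frac{M \, \cD(\mu,\mu')}{2h}.
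\end{equation*}
The sections of $U$ parallel to $e$ are intervals, and its projection onto $e^{\perp}$ lies in that of $\Omega$. The derivation of \eqref{eq:Layer} therefore applies to $T \circ \Phi$ and $S \circ \Phi$ on $U$, and yields
\begin{equation*}
\int \langle e , S-T \rangle_+ \dd\nu_0 \leq \frac{M \, \cD(\mu,\mu')}{2h} + R \, \ell^{d-1} h.
\end{equation*}
We conclude by summing over $e$ and taking the infimum over $h>0$.
\end{proof}

\end{document}
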